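\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\bk}{\mathbf k}
\newcommand{\bK}{\mathbf K}
\newcommand{\bY}{\mathbf Y}
\newcommand{\rL}{{\rm L}}
\newcommand{\rG}{{\rm G}}
\newcommand{\rD}{{\rm D}}
\numberwithin{equation}{section}

\begin{document}

\title[Large deviations for slotted ALOHA]{An elementary proof of the
large-deviation principles for slotted ALOHA}
\author{Claude}
\date{Autonomous unpublished manuscript}

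\begin{abstract}
K\"onig and Kwofie found a large-deviation principle for the numbers of attempts,
of delivered messages and of successful slots in slotted ALOHA with $N$ slots,
$\lfloor bN\rfloor$ participants and a fixed interference threshold. It holds for
a local access rule with parameter $p>0$ and for a global one with parameter
$p\in(0,1]$. We give a short, self-contained proof for both rules, with the same
entropy formulas for the rate functions. The tools are Stirling's formula, Jensen's
inequality and the law of large numbers; no theorem of large-deviation theory is
used. The argument also yields their principle for the multi-channel system.
\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Introduction}\label{sec-intro}

In slotted ALOHA, many users share a medium without coordination. Each of them
sends in randomly chosen time slots, and messages are lost if too many of them
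meet. To assess such a system, one wants to know how unlikely it is that the
throughput is far from its typical value. The main theorem of K\"onig and Kwofie
\cite[Theorem~1.1]{KK23} answers this with a joint large-deviation principle (LDP)
for the attempts, the delivered messages and the successful slots, under a
\emph{local} and under a \emph{global} access rule.

For the local rule, their proof couples binomial with Poisson variables, shows
exponential equivalence, and applies Sanov's theorem on $\N_0$ and the contraction
principle. The last step needs a truncation, since the number of attempts in a slot
is unbounded. The global rule is then derived from the local one by conditioning on
the total number of attempts.

Here we show that none of this machinery is needed. Our proof has three steps.
\begin{enumerate}
\item[(a)] For each rule we write down the density of the slot loads with respect to
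independent Poisson variables. This replaces both the coupling and the conditioning.
\item[(b)] One application of Jensen's inequality, following Csisz\'ar \cite{Cs84},
bounds the probability of each single outcome directly by the entropy formula. There
are only polynomially many outcomes, so the upper bound needs neither a truncation
nor exponential tightness.
\item[(c)] For the lower bound, we fill most slots independently and use the
remaining ones to give the number of attempts an exactly prescribed value. This one
construction works for both rules, for boundary points of the domain of the rate
function, and for the degenerate case $p=1$.
\end{enumerate}

Sections~\ref{sec-models} and \ref{sec-quantities} fix the setting,
Section~\ref{sec-results} states the theorems, and Section~\ref{sec-literature}
discusses earlier work. All proofs are in Section~\ref{sec-proofs}.

\subsection{Description of the models}\label{sec-models}

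The models are those of \cite{KK23}. Fix $b,p\in(0,\infty)$ and $\kappa\in\N$. There
are $N$ time slots and $n=\lfloor bN\rfloor$ participants.

\medskip\noindent{\bf Access rules:}
\begin{itemize}
\item[(L)] \emph{Local rule} (for $N>p$). Every pair of a participant and a slot
produces an attempt with probability $p/N$, independently of all other pairs.
\item[(G)] \emph{Global rule} (for $p\le 1$). The participants act independently.
Each stays silent with probability $1-p$, and otherwise makes one attempt, in a
uniformly chosen slot.
\end{itemize}

\noindent{\bf Success rules:}
\begin{itemize}
\item[(IB)] \emph{Interference-based scenario.} A slot with at most $\kappa$ attempts
is called successful and delivers all its messages. The other slots deliver nothing.
\item[(MC)] \emph{Multi-channel scenario.} Every attempt is assigned, independently
and uniformly, to one of $\kappa$ channels. Its message is delivered if and only if
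no other attempt has the same slot and the same channel.
\end{itemize}

\subsection{Quantities of interest}\label{sec-quantities}

We write $\P_\rD$ for the probability under Rule $\rD\in\{\rL,\rG\}$, suppressing
$N$. Let $A_N$ be the number of attempts, $S_N$ the number of delivered messages
and, in Scenario (IB), $R_N$ the number of successful slots. The \emph{load} $K_j$
is the number of attempts in slot $j$, and $\bK=(K_1,\dots,K_N)$. In Scenario (IB),
\[
Z_N:=\frac1N(A_N,S_N,R_N)=\frac1N\sum_{j=1}^Nf(K_j),\qquad
f(k)=\big(k,\;k\one\{k\le\kappa\},\;\one\{k\le\kappa\}\big).
\]

\subsection{The results}\label{sec-results}

Put $\lambda=bp$, and let $q=\Poi_\lambda$ be the Poisson distribution with mean
$\lambda$. For $\mu$ in the set $\Mcal_1(\N_0)$ of probability measures on $\N_0$,
write $\langle f,\mu\rangle=\sum_kf(k)\mu(k)$ and
$H(\mu|q)=\sum_k\mu(k)\log\frac{\mu(k)}{q(k)}$. With $\inf\emptyset=\infty$, define
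\begin{equation}\label{Idef}
I(z)=\inf\big\{H(\mu|q)\colon\mu\in\Mcal_1(\N_0),\ \langle f,\mu\rangle=z\big\},
\qquad z\in\R^3.
\end{equation}
Further, let $\psi_\rL\equiv0$ and
\begin{equation}\label{psidef}
\psi_\rG(a)=(b-a)\log\frac{1-a/b}{1-p}+a-bp,\qquad a\in[0,b].
\end{equation}
The first summand is read as $0$ if $a=b$, and as $\infty$ if $a<b$ and $p=1$.
Outside $[0,b]$ we put $\psi_\rG=\infty$.

\begin{theorem}[LDP for Scenario (IB); {\cite[Theorem~1.1]{KK23}}]\label{thm-IB}
Let $b,p>0$, $\kappa\in\N$ and $\rD\in\{\rL,\rG\}$, with $p\le1$ if $\rD=\rG$. Then
$Z_N$ satisfies an LDP under $\P_\rD$ with rate function
\[
I_\rD(a,s,r)=I(a,s,r)+\psi_\rD(a).
\]
More precisely, $I_\rD\colon\R^3\to[0,\infty]$ has compact level sets, and for all
closed $F\subset\R^3$ and all open $O\subset\R^3$,
\begin{align}
\limsup_{N\to\infty}\frac1N\log\P_\rD(Z_N\in F)&\le-\inf_FI_\rD,\label{upper}\\
\liminf_{N\to\infty}\frac1N\log\P_\rD(Z_N\in O)&\ge-\inf_OI_\rD.\label{lower}
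\end{align}
\end{theorem}

We prove this in Sections~\ref{sec-density}--\ref{sec-lower}.

\begin{remark}[A bound for finite $N$]
Under Rule (L), the proof gives more than \eqref{upper}. If $N>p$ and
$n\ge\lambda+1$, then for every set $F\subset\R^3$,
\begin{equation}\label{finiteN}
\P_\rL(Z_N\in F)\le\e^{p(\lambda+2)}(nN+1)^3\,\e^{-N\inf_FI}.
\end{equation}
\hfill$\Diamond$
\end{remark}

For Scenario (MC), let $V_1,\dots,V_\kappa$ be independent with law
$\Poi_{\lambda/\kappa}$. Let $M$ be the law of
$\big(\sum_lV_l,\sum_l\one\{V_l=1\}\big)$, and let
$\Xi\subset\N_0\times\{0,\dots,\kappa\}$ be its support.

\begin{theorem}[LDP for Scenario (MC); {\cite[Theorem~1.7]{KK23}}]\label{thm-MC}
Let the parameters be as in Theorem~\ref{thm-IB}. In Scenario (MC),
$\frac1N(A_N,S_N)$ satisfies an LDP. Its rate function at $(a,s)$ is
\begin{equation}\label{IMCL}
\inf\Big\{H(\nu|M)\colon\nu\in\Mcal_1(\Xi),\ \sum_{x\in\Xi}x\,\nu(x)=(a,s)\Big\}
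\end{equation}
under Rule (L), and under Rule (G) it is
\begin{equation}\label{IMCG}
\kappa\inf\Big\{H(\mu|\Poi_{\lambda/\kappa})\colon\mu\in\Mcal_1(\N_0),\
\sum_kk\mu(k)=\frac a\kappa,\ \mu(1)=\frac s\kappa\Big\}+\psi_\rG(a).
\end{equation}
\end{theorem}

Section~\ref{sec-MC} obtains this from the same proof.

\begin{remark}[Meaning of $\psi_\rG$]
If there are $m$ attempts, then the density \eqref{rhoG} below equals
$\Poi_{(1-p)bN}(n-m)/\Poi_{bN}(n)$, and the denominator is of order $N^{-1/2}$.
Thus $\psi_\rG$ is the Poisson cost of having $n-m$ silent participants. It does not
involve the success rule, which is why it occurs in both theorems.
\hfill$\Diamond$
\end{remark}

\subsection{Literature remarks}\label{sec-literature}

Both theorems are due to K\"onig and Kwofie \cite{KK23}; see also the thesis
\cite{Kw22}. Our contribution is only the proof, and we do not revisit their results
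on the optimal $p$ and on conditioning. Besides the argument described above,
\cite[Section~2.3]{KK23} outlines a second one for Rule (L). It rests on Cram\'er's
theorem and gives the rate function in terms of Legendre transforms. The
G\"artner--Ellis theorem \cite[Section~2.3]{DZ10} also applies under Rule (L). In
both cases, a duality argument is still needed to reach \eqref{Idef}, and Rule (G)
has to be treated separately.

The passage from (L) to (G) in \cite[Section~2.2]{KK23} uses that $(S_N,R_N)$ has
the same law given $A_N$ under both rules. For finite $N$ this is not exactly true:
if $\kappa=1$, the probability of $S_N=0$ given $A_N=2$ is $1/N$ under (G) and
$(n-1)/(nN-1)$ under (L). The issue does not arise below, since we never compare the
two rules with each other.

Given $A_N$, Rule (G) is the classical occupancy scheme. Its large deviations were
obtained at the level of sample paths by Boucheron, Gamboa and L\'eonard \cite{BGL02}
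and by Dupuis, Nuzman and Whiting \cite{DNW04}. In \cite[Theorem~2.5]{DNW04}, an
entropy formula like \eqref{Idef} is found by solving a variational problem on path
space. Gamboa, Klein and Prieur \cite{GKP07} treat conditioned sums by Fourier
inversion and the G\"artner--Ellis theorem. Ellis and Ta'asan \cite{ET14} treat a
restricted occupancy model by counting and approximating empirical measures. We use
none of these results.

The ideas that we do use are classical. Comparison with independent Poisson variables
is standard for occupancy problems. Lemma~\ref{lem-point} is a special case of
Csisz\'ar's bound for convex sets, and the idea of its proof, to use the marginal of
the conditioned law, is his \cite{Cs84}; see \cite{Yu22} for a recent account. The
lower bound is the usual change of measure, combined with the familiar device of
setting aside a few coordinates in order to meet an exact constraint.

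\section{Proofs of the LDPs}\label{sec-proofs}

Throughout, $N$ is so large that $N>p$ and $n\ge\lambda+1$. For $\bk\in\N_0^N$ we
write
\[
m=\sum_{j=1}^Nk_j,\qquad Z(\bk)=\frac1N\sum_{j=1}^Nf(k_j),\qquad
Q(\bk)=\prod_{j=1}^Nq(k_j),\qquad\rho_\rD(\bk)=\frac{\P_\rD(\bK=\bk)}{Q(\bk)}.
\]

\subsection{The densities}\label{sec-density}

Under Rule (L), the loads are independent with law $\Bin_{n,p/N}$. Under Rule (G),
the vector $(n-A_N,K_1,\dots,K_N)$ is multinomial with $n$ trials and probabilities
$(1-p,\frac pN,\dots,\frac pN)$. Dividing by
$Q(\bk)=\e^{-\lambda N}\lambda^m/\prod_jk_j!$, we obtain
\begin{align}
\rho_\rL(\bk)&=\prod_{j=1}^N\bigg[\e^\lambda\Big(1-\frac pN\Big)^n
\prod_{i=0}^{k_j-1}\frac{n-i}{bN-\lambda}\bigg]
&&\text{if }\max_jk_j\le n,\label{rhoL}\\
\rho_\rG(\bk)&=\frac{n!}{(n-m)!\,(bN)^m}\,(1-p)^{n-m}\,\e^{\lambda N}
&&\text{if }m\le n,\label{rhoG}
\end{align}
where $0^0=1$. In the remaining cases the densities vanish.

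\begin{lemma}\label{lem-density}
\begin{enumerate}
\item[(i)] $\rho_\rL(\bk)\le\e^{p(\lambda+2)}$ for all $\bk\in\N_0^N$.
\item[(ii)] Let $N\to\infty$, possibly along a subsequence, and let $\bk$ depend on
$N$ in such a way that $m/N\to a\in[0,\infty)$. Assume that $\max_jk_j=o(N)$ if
$\rD=\rL$, and that $\rho_\rG(\bk)>0$ if $\rD=\rG$. Then
$\frac1N\log\rho_\rD(\bk)\to-\psi_\rD(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The quotient $(n-i)/(bN-\lambda)$ is at most $1$ for $i\ge\lambda$. There are at
most $\lambda+1$ other indices $i$, and for these it is at most $(1-p/N)^{-1}$. Since
$n\ge bN-1$, each bracket in \eqref{rhoL} is therefore at most
$\e^\lambda(1-p/N)^{n-\lambda-1}\le\e^{p(\lambda+2)/N}$.

(ii) The product \eqref{rhoL} consists of $N$ factors $\e^\lambda(1-p/N)^n$ and of
$m=O(N)$ quotients. All of them tend to $1$ uniformly, so $\log\rho_\rL(\bk)=o(N)$.
For \eqref{rhoG}, Stirling's formula gives $\log l!=l\log l-l+o(N)$ uniformly in
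$0\le l\le n$. Hence
\begin{align*}
\frac1N\log\frac{n!}{(n-m)!\,(bN)^m}
&=\frac nN\log\frac n{bN}-\frac{n-m}N\log\frac{n-m}{bN}-\frac mN+o(1)\\
&\to-(b-a)\log\Big(1-\frac ab\Big)-a.
\end{align*}
The other two factors contribute $(b-a)\log(1-p)$ and $bp$. If $p=1$, then
$\rho_\rG(\bk)>0$ forces $m=n$ and $a=b$, and the first of these contributions is
$0$. In all cases the sum is $-\psi_\rG(a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-IB}: level sets}\label{sec-level}

Let $h(x)=x\log x-x+1\ge0$, so that $H(\mu|q)=\sum_kq(k)h\big(\mu(k)/q(k)\big)$.
Young's inequality $xy\le h(x)+\e^y$, with $x=\mu(k)/q(k)$ and $y=\frac12\log k!$,
gives
\begin{equation}\label{young}
\frac12\sum_k\mu(k)\log k!\le H(\mu|q)+\sum_kq(k)\sqrt{k!},
\end{equation}
and the last series converges.

Suppose that $I(z_i)\le C<\infty$ for $i\in\N$. Choose $\mu_i$ with
$\langle f,\mu_i\rangle=z_i$ and $H(\mu_i|q)\le C+1/i$, and pass to a subsequence
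along which $\mu_i$ converges pointwise to some $\mu$. Since $(\log k!)/k\to\infty$,
\eqref{young} shows that $\sup_i\sum_{k>l}k\mu_i(k)\to0$ as $l\to\infty$. Hence $\mu$
is a probability measure and $z_i\to\langle f,\mu\rangle$. By Fatou's lemma,
$H(\mu|q)\le C$. Thus $\{I\le C\}$ is compact. In particular, $I=I_\rL$ is lower
semicontinuous.

If $p<1$, then $\psi_\rG(a)=b(1-p)\,h\big(\frac{b-a}{b(1-p)}\big)$ on $[0,b]$. If
$p=1$, then $\psi_\rG$ is $0$ at $b$ and infinite elsewhere. So $\psi_\rG$ is
nonnegative and lower semicontinuous, and $I_\rG$ has compact level sets as well.

\subsection{Proof of Theorem~\ref{thm-IB}: upper bound}\label{sec-upper}

\begin{lemma}\label{lem-point}
For every $z\in\R^3$, the set $E=\{\bk\in\N_0^N\colon Z(\bk)=z\}$ satisfies
$Q(E)\le\e^{-NI(z)}$.
\end{lemma}

\begin{proof}
We may assume that $E\ne\emptyset$. The set $E$ is finite, because $z$ determines
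$m$, and it is invariant under permutations of the coordinates. So under
$Q(\,\cdot\,|E)$ all coordinates have the same finitely supported law $\mu$, and
$\mu(k_j)>0$ for all $\bk\in E$ and all $j$. Taking the expectation of $Z(\bk)=z$
gives $\langle f,\mu\rangle=z$, whence $H(\mu|q)\ge I(z)$. By Jensen's inequality,
\[
1\ge\sum_{\bk\in E}\prod_{j=1}^N\mu(k_j)
=Q(E)\sum_{\bk\in E}Q(\bk|E)\exp\Big(\sum_{j=1}^N\log\frac{\mu(k_j)}{q(k_j)}\Big)
\ge Q(E)\,\e^{NH(\mu|q)}.\qedhere
\]
\end{proof}

Under either rule, $A_N$, $S_N$ and $R_N$ lie in $\{0,\dots,nN\}$, so $Z_N$ takes at
most $(nN+1)^3$ values. For Rule (L), Lemmas~\ref{lem-density}(i) and
\ref{lem-point} now give \eqref{finiteN}, and hence \eqref{upper}.

For Rule (G), we may assume that the limit superior in \eqref{upper} is finite. Pass
to a subsequence that realises it and has $\P_\rG(Z_N\in F)>0$, and let $z_N$ be a
most likely value of $Z_N$ in $F$. As $z_N\in[0,b]^2\times[0,1]$, we may also assume
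that $z_N\to z=(a,s,r)\in F$. The density $\rho_\rG$ depends only on $m$, so it is a
positive constant on $\{\bk\colon Z(\bk)=z_N\}$. Lemmas~\ref{lem-density}(ii) and
\ref{lem-point} give
\[
\P_\rG(Z_N\in F)\le(nN+1)^3\,\e^{-N[\psi_\rG(a)+I(z_N)+o(1)]}.
\]
Since $\liminf I(z_N)\ge I(z)$, the limit superior is at most $-I_\rG(z)$. This
proves \eqref{upper}.

\subsection{Proof of Theorem~\ref{thm-IB}: lower bound}\label{sec-lower}

Fix $z=(a,s,r)\in O$ with $I_\rD(z)<\infty$, and fix $\mu\in\Mcal_1(\N_0)$ with
$\langle f,\mu\rangle=z$ and $H(\mu|q)<\infty$. Then $f$ and $\log(\mu/q)$ are
$\mu$-integrable; for the negative part of the logarithm, use
$\mu(k)\log\frac{q(k)}{\mu(k)}\le q(k)$. Put
\[
c=\max_{0\le k\le a+2}\big(|f(k)-z|-\log q(k)\big)\in(0,\infty),
\]
and let $\eps\in(0,1)$ be so small that $O$ contains the ball of radius $2c\eps$
around $z$.

Let $X_1,X_2,\dots$ be independent with law $\mu$ under some probability $\mathtt P$,
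and let $N'=\lfloor(1-\eps)N\rfloor$. We define a vector $\bY=(Y_1,\dots,Y_N)$ of
integers with sum exactly $\lfloor aN\rfloor$. For $j\le N'$, put $Y_j=X_j$. Split
the remainder, by some fixed rule, as evenly as possible over the other $N-N'$
coordinates. Each of these is then obtained by rounding up or down the number
\[
t_N=\frac{\lfloor aN\rfloor-(X_1+\dots+X_{N'})}{N-N'}.
\]

By the strong law of large numbers, the following statements hold
$\mathtt P$-almost surely. First, $t_N\to(a-(1-\eps)a)/\eps=a$, and if $a=0$, then
$t_N=0$ for all $N$. So for large $N$ we have $0\le Y_j\le a+2$ for all $j>N'$.
Treating $j\le N'$ by the law of large numbers and $j>N'$ by the definition of $c$,
we find
\begin{equation}\label{lln}
\limsup_{N\to\infty}|Z(\bY)-z|\le c\eps,\qquad
\liminf_{N\to\infty}\frac1N\log\frac{Q(\bY)}{\prod_{j\le N'}\mu(Y_j)}
\ge-(1-\eps)H(\mu|q)-c\eps.
\end{equation}
Second, Lemma~\ref{lem-density}(ii) applies to $\bY$. Indeed, $X_j/j\to0$, so
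$\max_jY_j=o(N)$. Under Rule (G), $\psi_\rG(a)<\infty$ implies
$\lfloor aN\rfloor\le n$, with equality if $p=1$, so $\rho_\rG(\bY)>0$ for large $N$.
Hence
\begin{equation}\label{rhoY}
\frac1N\log\rho_\rD(\bY)\to-\psi_\rD(a).
\end{equation}

Put $\gamma=H(\mu|q)+\psi_\rD(a)+2c\eps$ and
\[
W_N=\big\{\bk\in\N_0^N\colon Z(\bk)\in O,\ \
\P_\rD(\bK=\bk)\ge\e^{-N\gamma}\,\mathtt P(\bY=\bk)\big\}.
\]
Recall that $\P_\rD(\bK=\bk)=\rho_\rD(\bk)Q(\bk)$, and note that
$\mathtt P(\bY=\bk)\le\prod_{j\le N'}\mu(k_j)$. So \eqref{lln} and \eqref{rhoY} show
that, almost surely, $\bY\in W_N$ for all large $N$. In particular,
$\mathtt P(\bY\in W_N)\to1$. Summing over $W_N$ gives
\[
\P_\rD(Z_N\in O)\ge\P_\rD(\bK\in W_N)\ge\e^{-N\gamma}\,\mathtt P(\bY\in W_N)
=\e^{-N\gamma}(1-o(1)).
\]
Letting $\eps\downarrow0$ and optimising over $\mu$ and $z$, we obtain \eqref{lower}.
This completes the proof of Theorem~\ref{thm-IB}.\qed

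\begin{remark}
In \cite{KK23}, the bounds are written for subsets of the box
$B=[0,b]^2\times[0,1]$. If $z\in B$, then $Z(\bY)\in B$ whenever $\bY\in\N_0^N$,
since $\lfloor aN\rfloor\le bN$. So the proof gives \eqref{lower} also for sets that
are only open relative to $B$.
\hfill$\Diamond$
\end{remark}

\subsection{Proof of Theorem~\ref{thm-MC}}\label{sec-MC}

Sections~\ref{sec-level}--\ref{sec-lower} used only two properties of $f$: its first
component is the load, and its other components are bounded with values in $\N_0$.
These ensure that $Z_N$ has polynomially many values, and that it is bounded under
Rule (G).

\smallskip
\emph{Rule (G).} Regard the $\kappa N$ pairs of a slot and a channel as new slots.
Their loads follow Rule (G) with $(\kappa N,b/\kappa)$ in place of $(N,b)$, and with
the same $n$ and $p$. The pair $(A_N,S_N)$ is the sum of $f(k)=(k,\one\{k=1\})$ over
these loads. The proof above thus gives an LDP for $\frac1{\kappa N}(A_N,S_N)$ with
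speed $\kappa N$. To pass to $\frac1N(A_N,S_N)$ and speed $N$, evaluate the rate
function at $(a,s)/\kappa$ and multiply it by $\kappa$. The result is \eqref{IMCG},
because \eqref{psidef} is homogeneous of degree one in $(a,b)$.

\smallskip
\emph{Rule (L).} Describe slot $j$ by the pair $x_j=(k_j,s_j)$ of its load and its
number of delivered messages. Given that their sum is $k$, the variables
$V_1,\dots,V_\kappa$ are distributed like the channel loads produced by $k$ attempts.
So, given $\bK=\bk$, the numbers $s_j$ are independent with laws
$M(k_j,\cdot)/q(k_j)$, and the probability of $(x_1,\dots,x_N)$ is
\[
\rho_\rL(\bk)\prod_{j=1}^NM(x_j).
\]
The density is the same as before. Hence Sections~\ref{sec-level}--\ref{sec-lower}
apply with $\Xi$, $M$ and the identity map in place of $\N_0$, $q$ and $f$, as
follows. In \eqref{young}, $k$ stands for the load of $x\in\Xi$; the series on the
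right is unchanged, since the first marginal of $M$ is $q$. Only finitely many points
of $\Xi$ have a given load. So the compactness argument is unchanged, the set $E$ in
Lemma~\ref{lem-point} is finite, and so is $c$, which is now a maximum over the
points with load at most $a+2$. In the definition of $\bY$, we split the remaining
load as before, and give each slot $j>N'$ a fixed point of $\Xi$ with the required
load. This yields the LDP with rate function \eqref{IMCL}.\qed

\end{document}
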